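# The Optimal Chernoff Exponent for a Random Walk on a Weighted Graph from an Arbitrary Start

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the number of visits to a set $A$ in $n$ steps of the random walk on a finite weighted graph whose second largest eigenvalue is at most $\lambda\in(0,1)$. Gillman's Chernoff bound pays for a starting distribution $q$ with a factor $N_q$, which is $\sqrt{|G|}$ for a walk started at a vertex of a regular graph $G$. We show that $N_q$ can be replaced by $180\lambda^{-2}N_q^{\kappa}$ while keeping the optimal stationary exponent of León and Perron. The power $\kappa<1$ is explicit and tends to zero with the size of the deviation.

For fixed $\lambda$, stationary probability $\pi(A)$, and target frequency between $\pi(A)$ and $1$, the new bound is attained up to a factor polynomial in $n$, once $N_q$ is allowed to exceed a fixed power of $n$. This determines the worst-case exponent when $N_q$ is exponential in $n$. Whenever that exponent is positive, it is strictly larger than the one given by the usual burn-in argument.

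## 1 Introduction

### The Main Result

Let $G$ be a connected weighted graph with stationary distribution $\pi$ and eigenvalue gap $\epsilon$. Start the random walk in a distribution $q$, and let $t_n$ count its visits to a set $A$ in $n$ steps. Gillman [Gi, Theorem 1] proved that

$$\Pr[t_n-n\pi(A)\ge\gamma]\le 2N_q\,e^{-\gamma^2\epsilon/20n\nu},\qquad N_q^2=\sum_x\frac{q(x)^2}{\pi(x)},$$

where $\nu=\max_{x,y}\pi(x)/\pi(y)$ is the nonuniformity of $G$.

The exponential factor is now well understood. After improvements by Dinwoodie [Di], Kahale [Kah] and Lezaud [Le], León and Perron [LP] found the optimal exponent for a stationary start: it is that of a two-state chain. Their theorem was extended in [Mi, FJS], and Kachaiev [Kac] has given a short proof of its Hoeffding form.

This line of work handles other starting distributions by keeping the factor $N_q$ [Le], by Hölder's inequality at a loss in the exponent [Mi, FJS, Kac], or by a burn-in period [Pa, FJS]. The choice matters, because in combinatorial applications $N_q$ is exponentially large and competes with the exponent. To our knowledge the correct dependence on $N_q$ has not been determined.

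We determine it here. Theorem 1 replaces $N_q$ by a fractional power $N_q^\kappa$. Theorem 2 shows that the resulting bound is sharp up to a polynomial factor in $n$, even for nearly uniform graphs and walks started at a single vertex. The worst graph consists of a tree-like part, lying inside $A$, attached to the two-state chain.

In simplified form (Corollary 1), the start does not multiply the error probability by $N_q$ at all. Apart from an absolute constant, it only shifts the deviation, by at most $2+(\log N_q)/2\epsilon$. Like Gillman, we assume nothing about the negative eigenvalues.

### Approximation Algorithms

Gillman used his bound to show that $\pi(A)$ can be estimated from a trajectory that starts at a fixed vertex and is sampled without delay. In Section 3 we find the exact worst-case length at which the probability of overestimating $\pi(A)$ in this way begins to decay exponentially.

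### Methods

We regard the moment generating function of $t_n$ as a function of the starting vertex. After normalization, its supremum over $n$ is a function $H$ with $PH\ge zH$, where $P$ is the transition matrix and $z>\lambda$. Rota's maximal inequality [Ro] bounds the $L^2$ norm of $H$; an inequality of this kind was used for mixing times in [BHP]. Our main step is a mean value inequality for such functions, Theorem 3.

Its proof uses weights in the manner of Agmon [Ag]. The weights are truncated so as to reach the critical exponent, as in the decay estimates of Li and Wang [LW] for manifolds. They are combined with a sharp discrete-time form of the Stroock–Varopoulos inequality [Va].

The closest earlier result on the role of trees is that of Gouëzel, Mathéus and Maucourant [GMM]. They proved a lower bound on the entropy of a symmetric random walk on a group in terms of its spectral radius, with equality for trees. Our tangent line inequality (2.8) is in the spirit of their argument.

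Section 2 contains the main theorem and the matching example. Section 3 treats sampling, and Section 4 lists open questions.

## 2 The Main Theorem

### Preliminaries

**Notation.** Let $G$ be a finite connected graph with symmetric edge weights $w_{xy}$; loops are allowed. Put $w_x=\sum_yw_{xy}$. The random walk $x_0,x_1,\dots$ has transition matrix $P=(p_{xy})$ with $p_{xy}=w_{xy}/w_x$, and stationary distribution $\pi(x)\propto w_x$. The vertex $x_0$ has distribution $q$.

Let $f$ be a function from the vertices to $[0,1]$ with stationary mean $\mu\in(0,1)$, and put $t_n=f(x_1)+\dots+f(x_n)$. For the indicator $f=\chi_A$ this is the number of visits to $A$, and $\mu=\pi(A)$.

We write $\mathbb E_q$ for expectation over the walk, and $q(g)=\sum_xq(x)g(x)$. The symbols $\mathrm E$, $\operatorname{Var}$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\pi$, and $\mathrm E[g;S]=\mathrm E[g\chi_S]$. For a function of two vertices $x,y$, the symbol $\mathrm E$ denotes the average with the symmetric weights $\pi(x)p_{xy}$. By Cauchy–Schwarz,

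$$q(g)\le N_q\|g\|\quad\text{and}\quad q(g)\le \mathrm Eg+N_q\sqrt{\operatorname{Var}g}.\tag{2.1}$$

**The eigenvalue gap.** Throughout, $\lambda\in(0,1)$ is an upper bound on the second largest eigenvalue $\lambda_2$ of $P$, and $\epsilon=1-\lambda$. Let $\mathcal E(g)=\frac12\mathrm E(g(x)-g(y))^2=\|g\|^2-\langle g,Pg\rangle$. Then

$$\langle g,Pg\rangle\le\lambda\|g\|^2+\epsilon(\mathrm Eg)^2,\quad\text{or equivalently}\quad\mathcal E(g)\ge\epsilon\operatorname{Var}g.\tag{2.2}$$

**Two functions.** For $r\ge0$ let $\rho(r)$ be the largest eigenvalue of

$$\begin{pmatrix}1-\epsilon\mu&\epsilon\mu e^r\\ \epsilon(1-\mu)&(\lambda+\epsilon\mu)e^r\end{pmatrix}.\tag{2.3}$$

At $r=0$ this is the transition matrix of the two-state chain with stationary distribution $(1-\mu,\mu)$ and second eigenvalue $\lambda$. Comparison with the diagonal entries and the row sums gives $\lambda+\epsilon\mu<e^{-r}\rho(r)\le1$.

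Define $\omega>0$ by $\cosh\omega=1/\lambda$. For $\lambda<z\le1$ define $\kappa(z)\in[0,1)$ by

$$\lambda\cosh\big((1-\kappa(z))\,\omega\big)=z.\tag{2.4}$$

The function $\kappa$ is continuous and decreasing, and $\kappa(1)=0$.

### Main Theorem

**Theorem 1.** *Let $G$ be a weighted graph with $\lambda_2\le\lambda$, and start the random walk in any distribution $q$. Let $r\ge0$ and $z=e^{-r}\rho(r)$. Then for every real $\alpha$ and every positive integer $n$,*

$$\Pr[t_n\ge\alpha n]\le\frac{180}{z^2}\,N_q^{\kappa(z)}\,\big(e^{-r\alpha}\rho(r)\big)^n.$$

Note that $z^{-2}\le\lambda^{-2}$. The next theorem is the converse.

**Theorem 2.** *Fix $\lambda\in(0,1)$ and $0<\mu<\alpha<1$. There is a constant $C$ such that the following holds for all $n\ge C$ and all $N\ge n^C$. There exist a weighted graph with $\lambda_2\le\lambda$ and $\nu<2$, a set $A$ with $\pi(A)=\mu$, and a vertex $s$ with $\pi(s)^{-1/2}\le N$, such that the number of visits to $A$ by the walk from $s$ satisfies*

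$$\Pr[t_n\ge\alpha n]\ge n^{-C}\inf_{r\ge0}N^{\kappa(e^{-r}\rho(r))}\big(e^{-r\alpha}\rho(r)\big)^n.$$

**Corollary 1.** *In the setting of Theorem 1, for every $\gamma\ge0$,*

$$\Pr\Big[t_n-n\mu\ge\gamma+(1-\mu)\Big(2+\frac{\log N_q}{2\epsilon}\Big)\Big]\le180\exp\Big(-\frac{2\epsilon\gamma^2}{(2-\epsilon)n}\Big).$$

**Corollary 2.** *Fix $\lambda,\mu,\alpha$ as in Theorem 2, and fix $a>0$. Let $p_n$ be the supremum of $\Pr[t_n\ge\alpha n]$ over all $G$, $f$ and $q$ with $\lambda_2\le\lambda$, $\mathrm Ef=\mu$ and $N_q\le e^{an}$. Then*

$$\lim_{n\to\infty}-\frac1n\log p_n=\sup_{r\ge0}\Big\{r\alpha-\log\rho(r)-a\,\kappa\big(e^{-r}\rho(r)\big)\Big\}.\tag{2.5}$$

*This exponent is positive if and only if $\alpha-\mu>(1-\mu)\,a/(\omega\tanh\omega)$.*

**Remarks.** (i) Gillman's argument, combined with the eigenvalue bound of [LP], gives Theorem 1 with $1$ in place of $\kappa(z)$. It has a smaller constant, so it remains preferable when $N_q$ is small.

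(ii) Burn-in does better than (i), provided that all eigenvalues other than $1$ have absolute value at most $\lambda$. One concedes the first $j$ steps as visits, and replaces $N_q$ by $1+N_q\lambda^j$. The prefactor becomes

$$(1+N_q\lambda^j)z^{-j}\ge N_q^{\kappa_0(z)},\qquad\kappa_0(z)=\frac{\log z}{\log\lambda}.$$

Since $\log\cosh$ is strictly convex, $\kappa(z)<\kappa_0(z)$ for all $\lambda<z<1$. The supremum in (2.5) with $\kappa_0$ in place of $\kappa$ is attained at a finite $r$. It is therefore strictly smaller than (2.5) whenever (2.5) is positive. For $z=1-\epsilon y$ and $\epsilon\to0$, the three powers of $N_q$ tend to $1$, $y$ and $1-\sqrt{1-y}$.

(iii) As $\epsilon\to0$ we have $\omega\tanh\omega\sim2\epsilon$. By Corollary 2, the coefficient $1/2$ of $(\log N_q)/\epsilon$ in Corollary 1 cannot be replaced by a smaller absolute constant.

(iv) Bounds for the lower tail follow on replacing $f$ by $1-f$.

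### Reducing the Problem to a Mean Value Inequality

**Theorem 3.** *Let $\lambda_2\le\lambda<z\le1$. Let $H\ge0$ be a function on the vertices with $PH\ge zH$ pointwise. Then for every distribution $q$,*

$$q(H)\le60\,z^{-3/2}N_q^{\kappa(z)}\|H\|.$$

**Explanation.** Consider the walk on the integers that steps down with probability $e^{\omega}/(2\cosh\omega)$ and up otherwise. Its reversible measure is $e^{-2\omega j}$ and its spectral radius is $\lambda$. The function $H(j)=e^{\kappa\omega j}$ satisfies $PH=zH$ when $\kappa=\kappa(z)$, and it grows like the power $-\kappa/2$ of the measure. Theorem 3 says that, under the eigenvalue bound, no faster growth is possible.

We first deduce Theorem 1 from Theorem 3.

### Proof of Theorem 1

Let $D$ denote both the function $e^{rf}$ and the corresponding diagonal matrix.

**Lemma 1.** *Let $r\ge0$. Suppose that $\rho$ is at least $\mathrm ED$ and at least the largest eigenvalue of $PD$, and that $z=e^{-r}\rho$ lies in $(\lambda,1]$. Then*

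$$\mathbb E_q\,e^{rt_n}\le180\,z^{-2}N_q^{\kappa(z)}\rho^n.$$

*Proof.* Let $\varphi_j=\rho^{-j}(PD)^j\mathbf 1$, so that $\mathbb E_qe^{rt_n}=\rho^nq(\varphi_n)$. Put $H=\sup_{j\ge0}\varphi_j$. We first bound $\|H\|$.

Rota's inequality [Ro] says that a reversible Markov matrix $M$ and a function $F\ge0$ satisfy $\|\sup_jM^{2j}F\|\le2\|F\|$, in $L^2$ of the reversible measure. (If $y_j$ is the stationary chain, then $M^jF(y_j)$ is a reverse martingale, and its conditional expectation given $y_0$ is $M^{2j}F(y_0)$. Now use Doob's inequality.) Applying it to $F$ and to $MF$ gives $\|\sup_jM^jF\|^2\le8\|F\|^2$.

The matrix $Q=\rho^{-1}D^{1/2}PD^{1/2}$ has nonnegative entries, is irreducible, and is self-adjoint on $L^2(\pi)$. Let $\sigma\le1$ be its Perron eigenvalue and $h>0$ the eigenvector. Then $MF=Q(hF)/(\sigma h)$ defines a Markov matrix reversible for $h^2\pi$. For $v\ge0$ we have $Q^jv\le hM^j(v/h)$, and hence

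$$\Big\|\sup_jQ^jv\Big\|^2\le8\|v\|^2\quad\text{in }L^2(\pi).$$

Take $v=D^{1/2}/\rho$, so that $\|v\|^2\le1/\rho$. For $j\ge1$ we have $\varphi_j=PD^{1/2}Q^{j-1}v$. Since $P$ preserves order and contracts $L^2(\pi)$,

$$\|H\|^2\le1+8e^r/\rho\le9/z.$$

Next, $\varphi_{j+1}=\rho^{-1}PD\varphi_j\le z^{-1}PH$. Also $\varphi_0=1\le z^{-1}PH$, because $H\ge1$. Thus $PH\ge zH$, and Theorem 3 gives $q(\varphi_n)\le q(H)\le180z^{-2}N_q^{\kappa(z)}$. ∎

The next lemma is due to León and Perron [LP]. We include the short proof, following [Kac].

**Lemma 2.** *Both $\mathrm ED$ and the largest eigenvalue of $PD$ are at most $\rho(r)$.*

*Proof.* Write $\rho=\rho(r)$. The characteristic equation of (2.3) can be written as

$$\frac{1-\mu}{\rho-\lambda}+\frac{\mu e^r}{\rho-\lambda e^r}=\frac1\epsilon.$$

The function $u\mapsto u/(\rho-\lambda u)$ is convex and increasing on $[1,e^r]$. So $D/(\rho-\lambda D)$ is a convex function of $f\in[0,1]$, and $\mathrm E[D/(\rho-\lambda D)]\le1/\epsilon$.

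Jensen's inequality now gives $\mathrm ED/(\rho-\lambda\mathrm ED)\le1/\epsilon$, that is, $\mathrm ED\le\rho$. Cauchy–Schwarz gives $\epsilon(\mathrm Eg)^2\le\mathrm E[(\rho/D-\lambda)g^2]$ for every $g$. By (2.2), $\langle g,Pg\rangle\le\rho\,\mathrm E[g^2/D]$. Therefore the eigenvalues of $D^{1/2}PD^{1/2}$, which is similar to $PD$, are at most $\rho$. ∎

Theorem 1 follows from Lemmas 1 and 2 and Markov's inequality. ∎

*Proof of Corollary 1.* We may assume $0<\gamma<(1-\mu)n$. Put $V=(2-\epsilon)/(4\epsilon)$. We use the known estimate

$$\rho(r)\le\exp(\mu r+Vr^2/2)\tag{2.6}$$

(see [LP, FJS], or apply [Kac, Lemma 3] to the two-state chain). Take $r=\gamma/(nV)$, and apply Lemma 1 with $\rho$ equal to the right side of (2.6). Then $z=e^{-y}$, where $y=(1-\mu)r-Vr^2/2>0$, and $z>\lambda$ by (2.6).

We claim that $\kappa(z)\le k$, where $k=(1-\mu)r/(2\epsilon)$. This is clear if $k\ge1$, so let $k<1$. The power series of $\cosh$ shows that

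$$\lambda\cosh(\beta\omega)\le\lambda+\beta^2\epsilon\qquad(0\le\beta\le1).\tag{2.7}$$

Hence $\lambda\cosh((1-k)\omega)\le1-x$, where $x=\epsilon k(2-k)\ge\epsilon k$. Since $r\ge2\epsilon k$,

$$-\log(1-x)\ge x+\tfrac12x^2\ge2\epsilon k-\tfrac12\epsilon(2-\epsilon)k^2\ge y.$$

So $\lambda\cosh((1-k)\omega)\le z$, which proves the claim. Also $z^{-2}\le e^{2(1-\mu)r}$. Lemma 1 now gives

$$\mathbb E_qe^{r(t_n-n\mu)}\le180\exp\Big(r(1-\mu)\Big(2+\frac{\log N_q}{2\epsilon}\Big)+\frac{nVr^2}2\Big),$$

and Markov's inequality finishes the proof. ∎

### Proof of Theorem 3

If $z=1$, then $PH=H$ and $H$ is constant. So assume $z<1$, and normalize $\|H\|=1$. Write $N=N_q$, $\kappa=\kappa(z)$ and $\beta=1-\kappa\in(0,1)$. Define

$$c'=\frac{\beta\sinh\beta\omega}{\sinh\omega},\qquad c=\cosh\beta\omega-c'\cosh\omega.$$

The ratio $\sinh\beta u/\sinh u$ is decreasing for $u>0$, because $u\coth u$ is increasing. Differentiation then shows that $\cosh\beta u-c'\cosh u$ is largest at $u=\pm\omega$. That is,

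$$\cosh\beta u\le c+c'\cosh u\qquad\text{for all real }u.\tag{2.8}$$

By definition $\lambda c+c'=z$, and (2.8) at $u=0$ gives $c+c'\ge1$. We also need

$$\lambda\beta^2\le c'\le\beta^2,\qquad 0<\frac c{c'}\le\frac{1-\beta^2}{\lambda\beta^2},\qquad1-z\ge\lambda\epsilon c,\qquad z\le\lambda^\kappa.\tag{2.9}$$

The first relation follows from $\beta\tanh\omega\le\sinh\beta\omega\le\beta\sinh\omega$. For the second, note that $c\ge1-c'>0$, that $c/c'=\sinh\omega/(\beta\tanh\beta\omega)-\cosh\omega$, and that $\tanh\beta\omega\ge\beta\tanh\omega$. These two relations give $\lambda c\le1-\beta^2$, and the third then follows from (2.7). The fourth is the inequality $\cosh\beta\omega\le(\cosh\omega)^\beta$.

**Lemma 3.** *Let $g\ge0$ and $u$ be functions on the vertices, and let $K>0$. Suppose that*

$$|u(x)-u(y)|\le\beta\,\big|\log\min(g(x),K)-\log\min(g(y),K)\big|$$

*whenever $g(x)g(y)>0$. Put $\bar g=(g-K)_+$. Then*

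$$\mathrm E\big[g(x)g(y)\cosh(u(x)-u(y))\big]\le z\|g\|^2+\epsilon c\,(\mathrm Eg)^2-\epsilon c'\operatorname{Var}\bar g.$$

*Proof.* By scaling we may take $K=1$. Fix $x,y$ with $a=g(x)\le b=g(y)$. We claim that

$$ab\cosh(u(x)-u(y))\le cab+\frac{c'}2\Big[a^2+b^2-(\bar g(x)-\bar g(y))^2\Big].\tag{2.10}$$

The right side is nonnegative, so we may assume $a>0$. There are three cases.

- If $b\le1$, then (2.10) follows from (2.8) at the point $\log(b/a)$.
- If $a\le1\le b$, then (2.8) at the point $\log a$ bounds the left side by $cab+\frac{c'}2b(a^2+1)$. The bracket equals $a^2+2b-1$, which exceeds $b(a^2+1)$ by $(b-1)(1-a^2)\ge0$.
- If $a\ge1$, the two sides are $ab$ and $(c+c')ab$.

The average of the right side of (2.10) is $c\langle g,Pg\rangle+c'\|g\|^2-c'\mathcal E(\bar g)$. Apply (2.2) to $g$ and to $\bar g$, and use $\lambda c+c'=z$. ∎

We apply Lemma 3 with two choices of $g$, according to the size of $\beta$. In both cases the term $z\|g\|^2$ cancels exactly, and a bound on $\operatorname{Var}\bar g$ remains.

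**Claim 1.** *If $\beta\ge1/3$, then $q(H)\le60z^{-3/2}N^\kappa$.*

*Proof.* Put $B=6/z$, $S=\{H>B\}$ and $J=H+B$. We first show that

$$\mathrm E[J;S]\le\lambda B/2.\tag{2.11}$$

Suppose $S$ is not empty, and let $v=\chi_S/\pi(S)$. Since $v,H\ge0$ and $\mathrm EH\le1$, inequality (2.2) gives

$$\frac{2z\,\mathrm E[H;S]}{\pi(S)}\le2\langle v,PH\rangle\le\langle v+H,P(v+H)\rangle\le\frac{2\lambda}{\pi(S)}+2\lambda+4\epsilon\le\frac{2\lambda}{\pi(S)}+4.$$

Thus $z\mathrm E[H;S]\le\lambda+2\pi(S)\le\lambda+\frac z3\mathrm E[H;S]$, and so $\mathrm E[H;S]\le\lambda B/4$. As $J\le2H$ on $S$, this proves (2.11).

Now define

$$t=2B\,(N^2/\lambda)^{\kappa/2},\qquad m=\min(J/t,1)^{\beta/\kappa},\qquad g=Jm/t,\qquad u=\log m.$$

Then $g=(J/t)^{1/\kappa}$ where $J\le t$, and $g=J/t$ elsewhere. So $u=\beta\log\min(g,1)$, and Lemma 3 applies with $K=1$ and $\bar g=(J/t-1)_+$.

We have $PJ\ge zJ+(1-z)B$. Multiply this by $Jm^2/t^2=g^2/J$, average, and symmetrize in $x$ and $y$. The result is

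$$z\|g\|^2+(1-z)B\,\mathrm E[g^2/J]\le\mathrm E\big[g(x)g(y)\cosh(u(x)-u(y))\big].$$

Lemma 3 and the relation $1-z\ge\lambda\epsilon c$ give

$$c'\operatorname{Var}\bar g\le c\,\big[(\mathrm Eg)^2-\lambda B\,\mathrm E[g^2/J]\big].$$

Outside $S$ we have $J\le2B\le t$, so there $g\le(2B/t)^{1/\kappa}=\sqrt\lambda/N$. By Cauchy–Schwarz and (2.11), $(\mathrm E[g;S])^2\le\frac12\lambda B\,\mathrm E[g^2/J]$. Therefore

$$(\mathrm Eg)^2\le2\lambda/N^2+\lambda B\,\mathrm E[g^2/J].$$

With (2.9) we obtain

$$\operatorname{Var}\bar g\le\frac c{c'}\cdot\frac{2\lambda}{N^2}\le\frac{2(1-\beta^2)}{\beta^2N^2}\le\frac{16}{N^2}.$$

By (2.1), $q(\bar g)\le\mathrm E\bar g+4$. Since $J\le t+t\bar g$ and $t\bar g\le H$,

$$q(H)\le t+1+4t-B\le5t=60z^{-1}\lambda^{-\kappa/2}N^\kappa.$$

Finally $\lambda^{-\kappa/2}\le z^{-1/2}$ by (2.9). ∎

**Claim 2.** *If $\beta<1/3$, then $q(H)\le7z^{-1}N^\kappa$.*

*Proof.* If $N^\beta\le2$, then $q(H)\le N\le2N^\kappa$ by (2.1). Assume $N^\beta>2$. Put $t=N^\kappa$ and $\theta=\beta/\kappa\le1/2$, and define

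$$\hat H=\min(\max(H,1),t),\qquad u=\theta\log\hat H,\qquad g=H\sinh u,\qquad K=t\sinh(\beta\log N).$$

Then $\min(g,K)=\hat H\sinh u$ and $\bar g=(H-t)_+\sinh(\beta\log N)$. Where $g>0$ we have $\log\min(g,K)=u/\theta+\log\sinh u$. The derivative of this expression in $u$ is at least $1/\theta+1=1/\beta$. So Lemma 3 applies.

Multiply $PH\ge zH$ by $H\sinh^2u$, average, and symmetrize. The identity

$$\sinh^2u+\sinh^2u'=2\sinh u\,\sinh u'\,\cosh(u-u')+\sinh^2(u-u')$$

gives

$$z\|g\|^2\le\mathrm E\big[g(x)g(y)\cosh(u(x)-u(y))\big]+\tfrac12\mathrm E\big[H(x)H(y)\sinh^2(u(x)-u(y))\big].\tag{2.12}$$

Suppose $H(x)H(y)>0$, and let $l=|\log(H(x)/H(y))|$. Then $|u(x)-u(y)|\le\theta l$, and $\sinh\theta l\le2\theta\sinh(l/2)$ because $2\theta\le1$. Hence

$$H(x)H(y)\sinh^2(u(x)-u(y))\le\theta^2(H(x)-H(y))^2,$$

which also holds when $H(x)H(y)=0$. The last term of (2.12) is therefore at most $\theta^2\mathcal E(H)\le\theta^2(1-z)\le\theta^2\epsilon$.

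Also $\sinh u\le\theta\sinh(\log\hat H)\le\theta H/2$, so $\mathrm Eg\le\theta/2$. Lemma 3 and (2.9) now give

$$\operatorname{Var}\bar g\le\frac{\theta^2}{c'}\Big(\frac c4+1\Big)\le\frac5{4\lambda\kappa^2}\le\frac3\lambda.$$

Since $N^\beta>2$, we have $\sinh(\beta\log N)\ge\frac38N^\beta$. Applying (2.1) to $(H-t)_+$, we get

$$q(H)\le t+1+\tfrac83\sqrt{3/\lambda}\,N^{1-\beta}\le7\lambda^{-1/2}N^\kappa.$$

Finally $\lambda^{-1/2}\le\lambda^{-\kappa}\le1/z$. ∎

The two claims prove Theorem 3. ∎

### The Worst Graph

*Proof of Theorem 2.* All constants in this proof depend only on $\lambda,\mu,\alpha$, and $n$ is large.

**The graph.** Let $L=\lfloor\omega^{-1}\log(N/n)\rfloor$. The vertices are $*,0,1,\dots,L$. Let $A=\{0,\dots,L\}$ and $s=L$. For $1\le j\le L$ give the edge $\{j-1,j\}$ the weight $v_j=n^{-2}e^{-2\omega j}$. The remaining weights are

$$w_{**}=(1-\mu)(1-\epsilon\mu),\qquad w_{*0}=\epsilon\mu(1-\mu),\qquad w_{00}=\mu(\lambda+\epsilon\mu)-2\sum_jv_j.$$

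The vertex weights sum to $1$. We have $\pi(A)=\mu$ and $\pi(s)^{-1/2}=ne^{\omega L}\le N$. From a vertex $j$ with $0<j<L$, the walk steps down with probability $e^\omega/(2\cosh\omega)$ and up otherwise.

Consider the symmetric matrix $w_{xy}/\sqrt{\pi(x)\pi(y)}$, which is similar to $P$. Its block on $\{*,0\}$ is within $O(n^{-2})$ of a symmetric matrix with eigenvalues $1$ and $\lambda$. Its block on $\{1,\dots,L\}$ has spectral radius at most $\lambda$, because the corresponding block of $P$ maps the positive vector $(e^{\omega j})$ to at most $\lambda$ times itself. (At $j=L$ this uses $e^{-\omega}\le\lambda$.) The two blocks are joined by one pair of entries of size $O(1/n)$. By Weyl's inequality, $\lambda_2\le\lambda+O(1/n)$.

We make two adjustments. First replace each $w_{xy}$ by $(1-\xi)w_{xy}+\xi\pi(x)\pi(y)$. This preserves $\pi$, and a suitable $\xi=O(1/n)$ makes $\lambda_2\le\lambda$.

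Then split each vertex $x$ into $k_x=\lfloor\pi(x)/\pi(s)\rfloor\ge1$ copies, and give weight $w_{xy}/(k_xk_y)$ to each pair consisting of a copy of $x$ and a copy of $y$. This adds only zero eigenvalues, leaves $s$ unsplit, and makes $\nu<2$. It does not change the distribution of $t_n$, so we ignore it from now on.

Let the *ideal walk* follow the unadjusted transitions until it reaches $0$, and afterwards follow the two-state chain on $\{*,0\}$ given by (2.3) at $r=0$. Each of its transition probabilities is at most $1+O(1/n)$ times the actual one. It therefore suffices to prove the bound for the ideal walk. If $L\ge n$, the ideal walk has $t_n=n$ and the infimum in the theorem is at most $1$. So assume $L<n$.

**A sum of independent variables.** Put

$$\beta_0=1-\kappa(\lambda+\epsilon\mu)>0,\qquad d=L-\Big\lceil\frac{\log n}{2\beta_0\omega}\Big\rceil,\qquad k=\lfloor(1-\alpha)n\rfloor.$$

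We have $d\ge1$ if $C$ is large. Let $T$ be the time that the biased walk on all the integers takes to go from $d$ to $0$. It is a sum of $d$ independent copies of the time $T_1$ needed to descend one level. Let $U$ be the event that this walk reaches $0$ before $L$. Let $R_1,\dots,R_k$ be independent return times to $*$ for the two-state chain, independent of the biased walk, and put

$$Y=T+R_1+\dots+R_k.$$

The ideal walk must pass through $d$. From there we couple it with the biased walk until $0$ or $L$ is reached. On the event $U\cap\{Y\ge n\}$, its $(k+1)$st visit to $*$ comes after time $n$, so that $t_n\ge n-k\ge\alpha n$.

Let $z=e^{-r}\rho(r)$, $\kappa=\kappa(z)$ and $\beta=1-\kappa$. Then

$$\mathbb E\,z^{-R_1}=\frac1z\Big(1-\epsilon\mu+\frac{\epsilon^2\mu(1-\mu)}{z-\lambda-\epsilon\mu}\Big)=e^r,\qquad\mathbb E\,z^{-T_1}=e^{\kappa\omega}.\tag{2.13}$$

The first formula comes from a geometric series and the characteristic equation of (2.3). It also shows that $r\mapsto z$ is a bijection from $[0,\infty)$ onto $(\lambda+\epsilon\mu,1]$.

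For the second formula, multiply the probabilities of a down step and an up step by $e^{-\kappa\omega}/z$ and $e^{\kappa\omega}/z$ respectively. The results are $e^{\pm\beta\omega}/(2\cosh\beta\omega)$. These are the step probabilities of a walk that descends one level almost surely, so $e^{-\kappa\omega}\,\mathbb Ez^{-T_1}=1$.

**Change of measure.** Choose $z\in(\lambda+\epsilon\mu,1]$ to minimize

$$z^n\,\mathbb Ez^{-Y}=z^ne^{rk+\kappa\omega d}.$$

A minimizer exists because of the pole in (2.13). Tilt the joint law by the factor $z^{-Y}$, and let $n'$ be the tilted mean of $Y$. Either $z<1$ and $n'=n$, or $z=1$ and $n'\ge n$. In the first case the tilted mean of $R_1$ is at most $n/k=O(1)$. So in both cases $z$ is bounded away from the pole, and $r=O(1)$.

Under the tilted law, $Y$ is a sum of $d+k=\Theta(n)$ independent variables with uniformly bounded third moments, and its variance is $\Theta(n)$. By the Berry–Esseen theorem [Fe, §XVI.5], its distribution function is within $O(n^{-1/2})$ of the normal one with the same mean and variance. Hence, for a large constant $C_1$, the event $n'\le Y\le n'+C_1$ has tilted probability at least $n^{-1/2}$.

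The tilted walk has step probabilities $e^{\pm\beta\omega}/(2\cosh\beta\omega)$ with $\beta\ge\beta_0$. So $U$ fails with tilted probability at most $e^{-2\beta\omega(L-d)}\le1/n$. Undoing the tilt gives

$$\Pr[U,\ Y\ge n]\ge(n^{-1/2}-n^{-1})\,z^{n+C_1}e^{rk+\kappa\omega d}.$$

Finally, $z^ne^{rk}\ge e^{-r}(e^{-r\alpha}\rho(r))^n$ and $e^{\omega d}\ge Nn^{-O(1)}$. This proves Theorem 2. ∎

*Proof of Corollary 2.* Equation (2.5) follows from Theorems 1 and 2 with $N=e^{an}$. Put $y=-\log z$. By (2.13), the expression to be maximized is

$$y-(1-\alpha)\log\mathbb Ee^{yR_1}-\frac a\omega\log\mathbb Ee^{yT_1}.$$

This is a concave function of $y$ that vanishes at $0$. Since $\mathbb ER_1=1/(1-\mu)$ and $\mathbb ET_1=1/\tanh\omega$, its derivative at $0$ is

$$\frac{\alpha-\mu}{1-\mu}-\frac a{\omega\tanh\omega}.$$

The supremum is positive exactly when this derivative is positive. ∎

## 3 Approximation Algorithms

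### Sampling Without Delay

Start the walk at a vertex $s$, and estimate $\mu$ by $t_n/n$ without discarding any sample points. Let $\ell=\log(1/\pi(s))$, so that $\log N_q=\ell/2$.

**Theorem 4.** *Let $\lambda_2\le\lambda$ and $\Delta,\delta\in(0,1)$. Then $\Pr[|t_n/n-\mu|\ge\Delta]\le\delta$ as soon as*

$$n\ge\frac1{\epsilon\Delta^2}\log\frac{360}\delta+\frac1\Delta\Big(4+\frac\ell{2\epsilon}\Big).$$

*Proof.* Put $b=2+\ell/(4\epsilon)$ and $\gamma=n\Delta-b>0$. Then

$$\gamma^2\ge n\Delta(n\Delta-2b)\ge\frac n\epsilon\log\frac{360}\delta.$$

Apply Corollary 1 to $f$ and to $1-f$. ∎

### Comparison of Bounds

Fix $\lambda$, $\mu$ and $\Delta<1-\mu$, and let $n$ grow in proportion to $\ell$. The table gives the length above which each method makes $\Pr[t_n/n\ge\mu+\Delta]$ exponentially small.

| Method | Length |
|---|---|
| Factor $N_q$ with the estimate (2.6) | $(2-\epsilon)\,\ell\,/\,(4\epsilon\Delta^2)$ |
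| Burn-in as in Remark (ii), with a two-sided gap | $(1-\mu)\,\ell\,/\,(2\Delta\log(1/\lambda))$ |
| Theorem 1 | $(1-\mu)\,\ell\,/\,(2\Delta\,\omega\tanh\omega)$ |

By Corollary 2, the last line cannot be improved in the worst case. As $\epsilon\to0$, it is asymptotically half of the second line. The table concerns only the undelayed average; an estimator that actually discards an initial segment can be cheaper.

In the last line, the start behaves like $\ell/(2\omega\tanh\omega)$ steps spent entirely in $A$. For a $d$-regular graph with $\lambda=2\sqrt{d-1}/d$, this number is $\frac d{d-2}\log_{d-1}|G|$. That is the cutoff time for Ramanujan graphs found by Lubetzky and Peres [LuP].

## 4 Further Work

### Open Questions

1. Theorems 1 and 2 differ by a factor polynomial in $n$. Determine the worst-case probability up to a constant factor.
2. Our proof uses the same function $f$ at every step. Find the optimal dependence on $N_q$ when the function changes with time.
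3. The graphs in Theorem 2 are weighted and have large degree. Find the worst-case exponent for unweighted regular graphs of a fixed degree.
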